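# Asymptotic stationarity and regularity at topologically critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehlitz proved that each local minimizer of a Lipschitzian program with a generalized equation constraint is asymptotically Mordukhovich-stationary (AM-stationary). We replace minimality by a much weaker topological property. The resulting critical points of order $q$ include all local minimizers ($q=0$) and all points with a nontrivial $q$-th critical group. Without any qualification condition, they satisfy an asymptotic multiplier rule built from at most $i+1$ limiting subgradients and at most $j+1$ projections, where $i+j=q$. These numbers are sharp. For regular data, the rule is AM-stationarity itself, so AM-regularity provides Lagrange multipliers at saddle points as well. For smooth objective functions, we prove a converse which characterizes the critical points. Applications concern complementarity constraints and a mountain pass theorem without constraint qualification.

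## 1 Introduction

Sequential optimality conditions ask for a multiplier rule to hold approximately along a sequence which converges to the point of interest. They need no constraint qualification, and they lead to weak conditions under which true multipliers exist, see [1, 2, 3]. Mehlitz [17] developed this approach for the problem

$$f(x)\to\min,\qquad 0\in\Phi(x).\tag{P}$$

Here and below, $f\colon\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous, $\Phi\colon\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph, and $M:=\Phi^{-1}(0)$ is nonempty. By [17, Theorem 3.2], each local minimizer $\bar x$ of (P) is *AM-stationary*, i.e., there are $x_k\to\bar x$, $y_k\to0$, $\varepsilon_k\to0$, and multipliers $\lambda_k$ with

$$\varepsilon_k\in\partial f(x_k)+D^*\Phi(x_k,y_k)(\lambda_k).\tag{1.1}$$

A condition called AM-regularity then gives M-stationarity [17, Theorem 3.9].

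Later work treats lower semicontinuous objective functions in Banach spaces [15], directional refinements [5], disjunctive constraints [12], and minimizing sequences [7]. These results start from minimality, or from approximate minimality on small balls. For (P), such hypotheses imply $0\in\partial(f+\iota_M)(\bar x)$, where $\iota_M$ is the indicator function of $M$. On a singular feasible set, this inclusion may fail at saddle points. Morse theory for constrained problems does treat saddle points, but under constraint qualifications, see [10, 11].

We show that no qualification condition is needed there either. Roughly speaking, $\bar x$ is *critical of order $q$* if the $q$-dimensional families of almost feasible points near $\bar x$ cannot all be lowered at a linear rate. Every point with $0\in\partial(f+\iota_M)(\bar x)$ is critical of order $0$, and every point with a nontrivial $q$-th critical group is critical of order $q$. Our main result, Theorem 3.6, states that a critical point of order $q$ satisfies

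$$\varepsilon_k\in\operatorname{co}_i\partial f(x_k)+D_j^*\Phi(x_k,y_k)(\lambda_k),\qquad i+j=q.$$

Here $\operatorname{co}_i$ allows convex combinations of $i+1$ elements, and $D_j^*$ is built from $j+1$ simultaneous projections onto the graph of $\Phi$. The case $q=0$ contains Mehlitz's theorem. For regular data, such as nonlinear and conic programs, we obtain (1.1) for every $q$. In general, none of the pairs $(i,j)$ can be omitted. For smooth $f$, Theorem 4.1 shows that the hypothesis cannot be weakened if the full conclusion is to hold for all smooth descriptions of $M$ with slack variables.

Several ideas are borrowed. Our notion of criticality is a dimension-restricted and relaxed variant of the weak slope of Degiovanni and Marzocchi [8]. Critical point theory with Clarke's subdifferential, which corresponds to $\operatorname{co}_n\partial f$, is due to Chang [6]. A relation between the index and the number of active gradients is known for nondegenerate min-type functions [9] and nondegenerate complementarity problems [11].

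The closest earlier work on singular sets belongs to microlocal sheaf theory. Kashiwara and Schapira [14, Corollary 6.4.4] estimate the microsupport of an inverse image by limits along sequences. Martins and Monteiro Fernandes [16] do so for the degree-truncated microsupport of [13], and the splitting $i+j=q$ has a parallel in [13, Proposition 4.1]. For smooth data and a convex constraint set, these estimates should already give (1.1) at points with a nontrivial critical group, and we do not claim this special case as new. They do not provide a rule in terms of limiting subgradients and projections, nor do they detect points like the one in Example 3.4.

Section 2 collects our tools, including a descent lemma for families of points. Section 3 introduces critical points and proves the asymptotic multiplier rule. The converse follows in Section 4, and applications are given in Section 5. Section 6 concludes.

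## 2 Notation and preliminaries

### 2.1 Basic notation

Norms are Euclidean. We write $\mathbb B_\rho(x)$ for closed balls, $\mathbb B$ for the closed unit ball, and $\Pi(z,S)$ for the set of projections of $z$ onto $S$. The mapping $\Delta_S$ takes the value $\{0\}$ on $S$ and $\varnothing$ elsewhere. We set $M^a:=\{x\in M\mid f(x)\le a\}$. A *polyhedron* is the underlying space of a finite simplicial complex.

Orders such as $q,i,j$ are nonnegative integers. The set $\operatorname{co}_qA$ consists of the convex combinations of at most $q+1$ points of $A$. If a set-valued mapping $A$ is locally bounded and has a closed graph, the same is true for $z\mapsto\operatorname{co}_qA(z)$.

### 2.2 Variational analysis

The limiting normal cone, subdifferential, and coderivative are denoted by $\mathcal N$, $\partial$, and $D^*$, see [18]. The mapping $\partial f$ is locally bounded and has nonempty values and a closed graph. For a closed set $S$ and $\bar z\in S$, we define the *normal cone of order $q$* by

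$$\mathcal N_S^q(\bar z):=\limsup_{z\to\bar z}\,\{t(z-w)\mid t\ge0,\ w\in\operatorname{co}_q\Pi(z,S)\}.\tag{2.1}$$

It is empty for $\bar z\notin S$. These cones increase with $q$, and $\mathcal N_S^q$ has a closed graph. By [18, Theorem 1.6], $\mathcal N_S^0=\mathcal N_S$. We put

$$D_q^*\Phi(x,y)(\lambda):=\{x^*\mid(x^*,-\lambda)\in\mathcal N^q_{\operatorname{gph}\Phi}(x,y)\},$$

so that $D_0^*\Phi=D^*\Phi$.

Following [4], $S$ is *subsmooth* at $\bar z$ if, for each $\epsilon>0$,

$$v^\top(w'-w)\le\epsilon\|v\|\,\|w'-w\|$$

holds for all $w,w'\in S$ close to $\bar z$ and all $v\in\mathcal N_S(w)$. Convex sets have this property. So does the graph of $x\mapsto G(x)-K$ for continuously differentiable $G$ and closed, convex $K$.

**Lemma 2.1.** *If $S$ is subsmooth at $\bar z$, then $\mathcal N_S^q(\bar z)=\mathcal N_S(\bar z)$ for all $q$.*

*Proof.* Let $t_k(z_k-\hat w_k)\to v$ with $z_k\to\bar z$, $t_k\ge0$, and $\hat w_k\in\operatorname{co}_q\Pi(z_k,S)$. Put $d_k:=\operatorname{dist}(z_k,S)$. There are $\epsilon_k\to0$ such that all $w,w'\in\Pi(z_k,S)$ satisfy

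$$\|w'-w\|^2=2(z_k-w)^\top(w'-w)\le2\epsilon_kd_k\|w'-w\|.$$

Thus any $w_k\in\Pi(z_k,S)$ satisfies $\|\hat w_k-w_k\|\le2\epsilon_kd_k$. It follows that $t_kd_k$ is bounded and that $t_k(z_k-w_k)\to v$. ∎

### 2.3 Marginal functions

We call $F\colon\mathbb R^N\to\mathbb R$ a *marginal function* if $F(z)=\min_{w\in W}\phi(z,w)$, where $W$ is a closed subset of a Euclidean space, $\phi$ and $\nabla_z\phi$ are continuous, and the sets of minimizers are nonempty and uniformly bounded for $z$ in bounded sets. Its *active gradients* form the set

$$A(z):=\{\nabla_z\phi(z,w)\mid w\in W,\ \phi(z,w)=F(z)\}.$$

Then $F$ is continuous, and $A$ is locally bounded with a closed graph. By uniform continuity of $\nabla_z\phi$ on compact sets, each compact $Q$ and each $\epsilon>0$ admit $\tau>0$ such that

$$F(z+h)\le F(z)+a^\top h+\epsilon\|h\|\qquad(z\in Q,\ a\in A(z),\ \|h\|\le\tau).\tag{2.2}$$

The next lemma says that a $q$-dimensional family can be lowered as soon as combinations of total order $q$ stay away from zero. The interval construction in its proof is a form of the Alexander–Whitney diagonal approximation.

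**Lemma 2.2.** *Let $F_0,\dots,F_p$ be marginal functions with active gradients $A_0,\dots,A_p$, and put $F:=F_0+\dots+F_p$. Let $Q$ be compact and $\sigma>0$. Assume that*

$$\|a\|>2\sigma\quad\text{for all }z\in Q,\ \ q_0+\dots+q_p=q,\ \ a\in\sum_{l=0}^p\operatorname{co}_{q_l}A_l(z).\tag{2.3}$$

*Then there is $\tau>0$ with the following property. For each $\beta>0$, each polyhedron $P$ with $\dim P\le q$, and each continuous $\gamma\colon P\to Q$, there is a continuous $d\colon P\to\mathbb B$ such that*

$$F(\gamma(s)+td(s))\le F(\gamma(s))-\sigma t+\beta\qquad(s\in P,\ t\in[0,\tau]).$$

*Proof.* Choose $\tau$ such that (2.2) holds for all $F_l$ with $\epsilon:=\sigma/(p+1)$. Fix $\beta$, $P$, and $\gamma$. Since $Q$ is compact and the $A_l$ are locally bounded with closed graphs, there is $\rho>0$ such that (2.3) remains true when $A_l(z)$ is replaced by $A_l(Q\cap\mathbb B_\rho(z))$. Shrinking $\rho$, we also have

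$$|F_l(z)-F_l(z')|\le\frac{\beta}{2(p+1)}\qquad(z,z'\in Q+\tau\mathbb B,\ \|z-z'\|\le\rho).$$

Triangulate $P$ so finely that $\gamma$ maps each simplex to a set of diameter at most $\rho$. Let $v_1,\dots,v_R$ be the vertices and $\theta_1,\dots,\theta_R$ the barycentric coordinates. Choose $a_{l,i}\in A_l(\gamma(v_i))$.

For $s\in P$, divide $[0,1]$ into consecutive intervals $I_1(s),\dots,I_R(s)$ of lengths $\theta_1(s),\dots,\theta_R(s)$. At most $q+1$ of them have positive length. Divide $[0,1]$ also into intervals $J_0,\dots,J_p$ of equal length, and put

$$V_l(s):=\Big\{i\ \Big|\ \operatorname{length}(I_i(s)\cap J_l)\ge\tfrac1{(p+1)(q+1)}\Big\}.$$

These sets have four properties.

1. Each $V_l(s)$ is nonempty, by the pigeonhole principle.
2. If $i\in V_l(s)$, then $\theta_i(s)>0$, so $\|\gamma(v_i)-\gamma(s)\|\le\rho$.
3. We have $\sum_l(|V_l(s)|-1)\le q$, because the common refinement of the two partitions has at most $p+q+1$ intervals of positive length.
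4. We have $V_l(s')\subset V_l(s)$ for $s'$ near $s$, because the lengths are continuous in $s$.

By properties 1–3, the nonempty, compact, convex set

$$C(s):=\sum_{l=0}^p\operatorname{conv}\{a_{l,i}\mid i\in V_l(s)\}$$

does not meet $2\sigma\mathbb B$. Hence there is a unit vector $d_s$ with $a^\top d_s\le-2\sigma$ for all $a\in C(s)$. By property 4, the same vector works for all $s'$ near $s$. A partition of unity yields a continuous $d\colon P\to\mathbb B$ with $a^\top d(s)\le-2\sigma$ for all $s\in P$ and $a\in C(s)$.

Fix $s\in P$ and $t\in[0,\tau]$, and pick $i_l\in V_l(s)$. We replace $\gamma(s)$ by $\gamma(v_{i_l})$, apply (2.2), and replace it back. This gives

$$F_l(\gamma(s)+td(s))\le F_l(\gamma(s))+t\,a_{l,i_l}^\top d(s)+\frac{\sigma t+\beta}{p+1}.$$

Since $\sum_la_{l,i_l}\in C(s)$, summation over $l$ completes the proof. ∎

### 2.4 Cohomology

Let $\check H^*$ denote Alexander–Spanier cohomology with coefficients in a fixed field. We use excision and the exact sequences of pairs and triples. For compact pairs, we also use invariance under relative homeomorphisms and continuity under decreasing intersections, see [19, Chapter 6]. Two further standard facts are needed.

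- **(H1)** For a compact pair $(X,Y)$ in $\mathbb R^n$, the group $\check H^j(X,Y)$ is the direct limit of the singular cohomology groups of the open $\epsilon$-neighborhoods $(X_\epsilon,Y_\epsilon)$, see [19, Chapter 6].
- **(H2)** Let $X\subset\mathbb R^n$ be compact, $\bar x\in X$, and $Y_\rho:=\{x\in X\mid\|x-\bar x\|\ge\rho\}$. Suppose that, for each small $\rho$, there is $\rho'<\rho$ such that the restriction $\check H^j(X,Y_{\rho'})\to\check H^j(X,Y_\rho)$ is zero for all $j\le q$. Then $\check H^q(X,X\setminus\{\bar x\})=0$. This is the Mittag-Leffler argument, see [14, Proposition 2.7.1].

The *$q$-th critical group* of $\bar x\in M$ is

$$C^q(\bar x):=\check H^q(M^c,M^c\setminus\{\bar x\}),\qquad c:=f(\bar x).$$

## 3 Asymptotic stationarity and regularity at critical points

### 3.1 Critical points

The set $M$ is merely closed and may contain no curves at all. We therefore allow deformations to violate the constraints by an arbitrarily small amount.

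**Definition 3.1.** A compact set $Z\subset M$ is *$q$-deformable* if there are $\sigma,r>0$ with the following property. For each $\eta>0$, there is $\delta>0$ such that every continuous map $\gamma\colon P\to Z+\delta\mathbb B$ on a polyhedron with $\dim P\le q$ admits a continuous map $\Gamma\colon P\times[0,r]\to M+\eta\mathbb B$ with

$$\|\Gamma(s,t)-\gamma(s)\|\le t,\qquad f(\Gamma(s,t))\le f(\gamma(s))-\sigma t+\eta.\tag{3.1}$$

A point $\bar x\in M$ is *critical of order $q$* if none of the sets $M\cap\mathbb B_\rho(\bar x)$, $\rho>0$, is $q$-deformable.

Criticality depends only on $f$ and $M$, and order $q$ implies order $q+1$. Compact subsets of a $q$-deformable set are $q$-deformable with the same constants. For given $\sigma$, we write

$$E(x,t):=\{x'\in M\mid\|x'-x\|\le t,\ f(x')\le f(x)-\sigma t\}.$$

**Lemma 3.2.** *Let $X\subset M$ be $q$-deformable with constants $\sigma,r$. Let $Y\subset Y'\subset X$ be compact, and let $\vartheta\colon X\to[0,r]$ be continuous. Assume that, for all $x\in X$ and $t\in[0,\vartheta(x)]$,*

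- *$E(x,t)\subset X$, and*
- *$E(x,t)\subset Y'$ whenever $x\in Y$ or $t=\vartheta(x)$.*

*Then the restriction $\check H^j(X,Y')\to\check H^j(X,Y)$ is zero for all $j\le q$.*

*Proof.* Extend $\vartheta$ to a continuous function $\mathbb R^n\to[0,r]$, and fix $\epsilon>0$. By compactness, there is $\eta\in(0,\epsilon)$ for which the following holds. If $x\in X+\eta\mathbb B$, $t\in[0,\vartheta(x)]$, and $x'\in M+\eta\mathbb B$ satisfy

$$\|x'-x\|\le t,\qquad f(x')\le f(x)-\sigma t+\eta,$$

then $x'\in X_\epsilon$. If, in addition, $x\in Y+\eta\mathbb B$ or $t=\vartheta(x)$, then $x'\in Y'_\epsilon$. Indeed, a limit of counterexamples as $\eta\downarrow0$ would violate the assumptions.

Take $\delta\le\eta$ from Definition 3.1. Each singular homology class of $(X_\delta,Y_\delta)$ of degree $j\le q$ is the image of a class under a map $\gamma\colon(P,P_0)\to(X_\delta,Y_\delta)$, where $(P,P_0)$ is a polyhedral pair and $\dim P\le j$. The homotopy

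$$(s,\theta)\mapsto\Gamma\big(s,\theta\,\vartheta(\gamma(s))\big),\qquad\theta\in[0,1],$$

starts at $\gamma$, consists of maps $(P,P_0)\to(X_\epsilon,Y'_\epsilon)$, and ends with a map into $Y'_\epsilon$. Thus the inclusion $(X_\delta,Y_\delta)\subset(X_\epsilon,Y'_\epsilon)$ induces zero in singular homology in degree $j$. Over a field, the same holds in cohomology. Now apply (H1). ∎

**Proposition 3.3.** *Let $\bar x\in M$.*

*(a) If $0\in\partial(f+\iota_M)(\bar x)$, in particular if $\bar x$ is a local minimizer of (P), then $\bar x$ is critical of order $0$.*

*(b) If $C^q(\bar x)\ne0$, then $\bar x$ is critical of order $q$.*

*Proof.* (a) Suppose that $Z:=M\cap\mathbb B_R(\bar x)$ is $0$-deformable. Take a single point for $P$ and let $\eta\downarrow0$. This shows $E(x,t)\ne\varnothing$ for all $x\in Z$ and $t\in(0,r]$. Hence all regular subgradients of $f+\iota_M$ at points of $Z$ have norm at least $\sigma$. The same then holds for the limiting subgradients at $\bar x$, a contradiction.

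(b) Suppose that $Z:=M\cap\mathbb B_R(\bar x)$ is $q$-deformable. Put $c:=f(\bar x)$ and $X:=Z\cap M^c$, and define $Y_\rho$ as in (H2). For $\rho\le\min\{r,R\}$, let

$$\vartheta(x):=\max\{\rho-\|x-\bar x\|,0\}.$$

Choose $\rho'\in(0,\rho/3]$ such that $f>c-\sigma\rho/3$ on $\mathbb B_{\rho'}(\bar x)$. We check the assumptions of Lemma 3.2 for $Y:=Y_\rho$ and $Y':=Y_{\rho'}$.

Let $x\in X$, $t\in[0,\vartheta(x)]$, and $x'\in E(x,t)$. If $x\in Y_\rho$, then $x'=x\in Y'$. Otherwise, $\|x'-\bar x\|\le\rho$ and $f(x')\le c$, so $x'\in X$. Now let $t=\vartheta(x)$. If $t\ge\rho/3$, then $f(x')\le c-\sigma\rho/3$. If $t<\rho/3$, then $\|x-\bar x\|>2\rho/3$ and $\|x'-\bar x\|>\rho/3$. In both cases, $x'\in Y'$.

Lemma 3.2, (H2), and excision yield $C^q(\bar x)=0$, a contradiction. ∎

Some critical points are not detected by critical groups.

**Example 3.4.** Let $X\subset\mathbb R^{n-1}$ be an acyclic polyhedron which is not simply connected, e.g., the Poincaré homology sphere with an open ball removed. Put

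$$M:=\{(tw,t)\mid w\in X,\ t\ge0\},\qquad f(x):=-x_n.$$

Since $M\setminus\{0\}$ is homotopy equivalent to $X$, all critical groups at the origin vanish.

Suppose that the origin is not critical of order $2$. Place a noncontractible loop of $X$ at a small height $t_0>0$. It bounds a cone-shaped disc $\gamma$ in $M$ near the origin. By (3.1), the traces $\Gamma(s,\cdot)$ of the boundary points together with $\Gamma(\cdot,r)$ contract the loop within $M+\eta\mathbb B$ at heights of at least $\min\{t_0,\sigma r\}-\eta$. For small $\eta$, the map $(x',t)\mapsto x'/t$ sends this contraction into a neighborhood of $X$ which retracts onto $X$. This is impossible, so the origin is critical of order $2$.

### 3.2 Asymptotic M-stationarity of critical points

**Definition 3.5.** A point $\bar x\in M$ is *AM-stationary of order $q$* if there are $i,j$ with $i+j=q$ and sequences $x_k\to\bar x$, $y_k\to0$, $\varepsilon_k\to0$, and $\{\lambda_k\}\subset\mathbb R^m$ such that

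$$\varepsilon_k\in\operatorname{co}_i\partial f(x_k)+D_j^*\Phi(x_k,y_k)(\lambda_k)\qquad(k\in\mathbb N).\tag{3.2}$$

Order $0$ is AM-stationarity in the sense of [17]. The following theorem is our main result.

**Theorem 3.6.** *Each critical point $\bar x$ of order $q$ is AM-stationary of order $q$. More precisely, for every positive sequence $\kappa_k\to\infty$, there are $(x_k,y_k)\to(\bar x,0)$, $\varepsilon_k\to0$, multipliers $\lambda_k$, and orders with $i_k+j_k=q$ such that (3.2) holds with $(i_k,j_k)$ in place of $(i,j)$ and*

$$\lambda_k-\kappa_ky_k\to0,\qquad\kappa_k\|y_k\|^2\to0.\tag{3.3}$$

Relations of the type (3.3) are familiar at local minimizers, see [3, 5]. What is new is the class of points. At a saddle point, minimizers of penalized problems are of no use. We show instead that failure of the multiplier rule produces a deformation.

In view of Section 5, we work with a representation

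$$\operatorname{gph}\Phi=\{z\in\mathbb R^{n+m}\mid H_l(z)\in S_l,\ l=1,\dots,p\}.\tag{3.4}$$

Here the sets $S_l$ are closed, $H=(H_1,\dots,H_p)$ is continuously differentiable, and $H'(z)$ is surjective for all $z\in\operatorname{gph}\Phi$. The choice $p=1$, $H=\operatorname{id}$, $S_1=\operatorname{gph}\Phi$ is always possible. For $z=(x,y)\in\operatorname{gph}\Phi$ and $\kappa>0$, put

$$\mathcal R(z,\kappa):=\bigcup_{q_0+\dots+q_p=q}\Big(\operatorname{co}_{q_0}\partial f(x)\times\{\kappa y\}+\sum_{l=1}^pH_l'(z)^\top\mathcal N_{S_l}^{q_l}(H_l(z))\Big).$$

**Proposition 3.7.** *Let $Z\subset M$ be compact and not $q$-deformable, and let $\alpha\in(0,1]$. For every sufficiently large $\kappa$, there are $z=(x,y)\in\operatorname{gph}\Phi$ and $e\in\mathcal R(z,\kappa)$ with*

$$\operatorname{dist}(x,Z)\le\alpha,\qquad\tfrac\kappa2\|y\|^2\le\alpha,\qquad\|e\|\le\alpha.$$

*Proof.* Assume that the assertion fails for all $\kappa$ in an unbounded set $\mathcal K\subset(0,\infty)$. We compose $f$ with the projection onto a ball containing $Z+2\mathbb B$. Thus $f$ may be taken globally Lipschitz continuous with a constant $L\ge1$. This change is harmless because the deformations constructed below stay in $Z+\mathbb B$.

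We show that $Z$ is $q$-deformable with $\sigma:=\alpha/2$ and $r:=\alpha/(2L)$. It suffices to consider $\eta\in(0,\alpha/2]$.

*Step 1: penalization.* Since $\operatorname{gph}\Phi$ is closed, we can fix $\kappa\in\mathcal K$ so large that $\operatorname{dist}(x,M)<\eta$ holds on the compact set

$$Q_\infty:=\{(x,y)\in\operatorname{gph}\Phi\mid\operatorname{dist}(x,Z)\le\alpha,\ \tfrac\kappa2\|y\|^2\le\alpha\}.$$

For $\mu>0$, consider the marginal functions

$$F_0(z):=\min_{w\in\mathbb R^n}\big\{f(w)+\tfrac\mu2\|x-w\|^2+\tfrac\kappa2\|y\|^2\big\},$$

$$F_l(z):=\min_{w\in S_l}\tfrac\mu2\|H_l(z)-w\|^2\qquad(l=1,\dots,p).$$

Put $F:=\sum_{l=0}^pF_l$ and $\psi(z):=\frac\kappa2\|y\|^2+\sum_{l=1}^pF_l(z)$. Lipschitz continuity of $f$ gives

$$f(x)+\psi(z)-\frac{L^2}{2\mu}\le F(z)\le f(x)+\psi(z).\tag{3.5}$$

Each minimizer $w$ in the definition of $F_0$ satisfies $\mu(x-w)\in\partial f(w)\subset L\mathbb B$. Therefore

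$$A_0(z)\subset\partial f\big(\mathbb B_{L/\mu}(x)\big)\times\{\kappa y\},\qquad A_l(z)=\mu H_l'(z)^\top\big(H_l(z)-\Pi(H_l(z),S_l)\big).$$

As $\mu\to\infty$, the compact sets

$$Q_\mu:=\{z\mid\operatorname{dist}(x,Z)\le\alpha,\ \psi(z)\le\alpha\}$$

decrease, and their intersection is $Q_\infty$.

*Step 2: condition (2.3) holds on $Q_\mu$ for all large $\mu$.* Otherwise, we find $\mu_k\to\infty$, points $z_k\in Q_{\mu_k}$ converging to some $z\in Q_\infty$, fixed orders with $q_0+\dots+q_p=q$, and vectors

$$\xi_k\in\operatorname{co}_{q_0}\partial f\big(\mathbb B_{L/\mu_k}(x_k)\big),\qquad\nu_{k,l}\in\mu_k\big(H_l(z_k)-\operatorname{co}_{q_l}\Pi(H_l(z_k),S_l)\big)$$

such that $\nu_k:=(\nu_{k,1},\dots,\nu_{k,p})$ satisfies

$$\|(\xi_k,\kappa y_k)+H'(z_k)^\top\nu_k\|\le\alpha.$$

The sequence $\{\xi_k\}$ is bounded. Since $H'(z)^\top$ is injective, $\{\nu_k\}$ is bounded as well. Along a subsequence, $\xi_k\to\xi\in\operatorname{co}_{q_0}\partial f(x)$, and (2.1) gives $\nu_{k,l}\to\nu_l\in\mathcal N_{S_l}^{q_l}(H_l(z))$. Hence $\mathcal R(z,\kappa)$ contains a vector of norm at most $\alpha$. This contradicts $\kappa\in\mathcal K$.

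*Step 3: the deformation.* Fix $\mu$ so large that Step 2 applies, $L^2/(2\mu)\le\eta/3$, and $\operatorname{dist}(x,M)<\eta$ on $Q_\mu$. Since $\psi$ vanishes on $M\times\{0\}$, there is $\delta\in(0,\alpha/2]$ such that $\psi(x,0)\le\eta/3$ for all $x\in Z+\delta\mathbb B$. Take $\tau$ from Lemma 2.2 for $Q:=Q_\mu$. Decrease it so that $r=N\tau$ for an integer $N$, and put $\beta:=\eta/(3N)$.

Let $\gamma\colon P\to Z+\delta\mathbb B$ be continuous with $\dim P\le q$. We construct a continuous map $\zeta\colon P\times[0,r]\to Q_\mu$, starting from $\zeta(s,0):=(\gamma(s),0)\in Q_\mu$. Suppose that $\zeta$ has been built up to time $k\tau$, where $k<N$. Apply Lemma 2.2 to $\zeta(\cdot,k\tau)$ to obtain $d_k$, and set

$$\zeta(s,k\tau+t):=\zeta(s,k\tau)+td_k(s)\qquad(t\in[0,\tau]).$$

Let $\Gamma$ be the $x$-component of $\zeta$. For all $t\le(k+1)\tau$, we have $\|\Gamma(s,t)-\gamma(s)\|\le t$ and

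$$F(\zeta(s,t))\le F(\zeta(s,0))-\sigma t+\eta/3.$$

By (3.5) and the choice of $\mu$ and $\delta$, it follows that

$$f(\Gamma(s,t))+\psi(\zeta(s,t))\le f(\gamma(s))-\sigma t+\eta.\tag{3.6}$$

Consequently, $\psi(\zeta(s,t))\le Lr+\eta\le\alpha$. Also, $\operatorname{dist}(\Gamma(s,t),Z)\le\delta+r\le\alpha$. Thus $\zeta$ remains in $Q_\mu$, and the construction continues up to time $r$.

By the choice of $\mu$, the map $\Gamma$ takes its values in $M+\eta\mathbb B$. Since $\psi\ge0$, (3.6) gives (3.1). Hence $Z$ is $q$-deformable, a contradiction. ∎

*Proof of Theorem 3.6.* Apply Proposition 3.7 to $Z:=M\cap\mathbb B_\alpha(\bar x)$ for $\alpha=1,\frac12,\frac13,\dots$. A diagonal choice yields $z_k=(x_k,y_k)\in\operatorname{gph}\Phi$ and $e_k\in\mathcal R(z_k,\kappa_k)$ with

$$x_k\to\bar x,\qquad\kappa_k\|y_k\|^2\to0,\qquad e_k\to0.\tag{3.7}$$

For $p=1$ and $H=\operatorname{id}$, we have $e_k=(\xi_k+x_k^*,\kappa_ky_k-\lambda_k)$, where

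$$\xi_k\in\operatorname{co}_{i_k}\partial f(x_k),\qquad x_k^*\in D_{j_k}^*\Phi(x_k,y_k)(\lambda_k),\qquad i_k+j_k=q.$$

Put $\varepsilon_k:=\xi_k+x_k^*$. This proves the second assertion. The first follows by passing to a subsequence along which $(i_k,j_k)$ is constant. ∎

By Proposition 3.3(a), the case $q=0$ contains [17, Theorem 3.2]. For regular data, Lemma 2.1 shows that the conclusion of that theorem holds unchanged at all critical points.

**Corollary 3.8.** *Let $\bar x$ be critical of some order. Assume that $\partial f(x)$ is convex for $x$ near $\bar x$ and that $\operatorname{gph}\Phi$ is subsmooth at all its points near $(\bar x,0)$. Then $\bar x$ is AM-stationary.*

The next example shows that Theorem 3.6 is sharp for every pair $(i,j)$.

**Example 3.9.** Fix $i+j=q$. Let $a_0,\dots,a_i$ be the vertices of a simplex in $\mathbb R^i$ with the origin in its interior. For $x=(u,v)\in\mathbb R^i\times\mathbb R^{j+1}$, put

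$$f(u,v):=\min_la_l^\top u-\sum_lv_l,\qquad K:=\{v\mid\min_lv_l=0\},\qquad\Phi:=\Delta_{\mathbb R^i\times K}.$$

Then $M$ is homeomorphic to $\mathbb R^q$, and $f\le0$ on $M$. Hence $C^q(0)\ne0$, and the origin is critical of order $q$.

If $v$ has a nonpositive entry, its projection onto $K$ is $\max\{v,0\}$. Otherwise, each projection is obtained by setting one smallest entry to zero. So every vector in the range of $\mathcal N_K^{j'}$ has at most $j'+1$ positive entries. Moreover,

$$\partial f(x)\subset\{a_0,\dots,a_i\}\times\{(-1,\dots,-1)\},\qquad D_{j'}^*\Phi(x,0)(\lambda)\subset\{0\}\times\mathcal N_K^{j'}(v).$$

Therefore (3.2) can hold at the origin with orders $(i',j')$ only if $i'\ge i$ and $j'\ge j$.

The cone $\mathcal N^1$ cannot be replaced by Clarke's normal cone either.

**Example 3.10.** Let $M:=\{x\in\mathbb R^2\mid x_2^2=x_1^4\}$ and $f(x):=x_1$. The set $M^0$ is homeomorphic to a line, so $C^1(0)\ne0$. The regular, limiting, and Clarke normal cones to $M$ at the origin all equal $\{0\}\times\mathbb R$, which does not contain $-\nabla f(0)$. For $\Phi:=\Delta_M$, the origin is thus not AM-stationary.

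In contrast, Corollary 3.8 shows that the origin is AM-stationary for *every* description $M=\{x\mid G(x)\in K\}$ with continuously differentiable $G$ and closed, convex $K$. Since $0\notin\partial(f+\iota_M)(0)$, this is out of reach of the results based on approximate minimality.

### 3.3 Asymptotic regularity

Put $\mathcal M_j(x,y):=\bigcup_{\lambda\in\mathbb R^m}D_j^*\Phi(x,y)(\lambda)$.

**Definition 3.11.** A point $\bar x\in M$ is *AM-regular of order $q$* if

$$\limsup_{x\to\bar x,\ y\to0}\mathcal M_j(x,y)\subset\mathcal M_j(\bar x,0)\qquad(j=0,\dots,q).$$

Order $0$ is AM-regularity in the sense of [17]. The following result contains [17, Theorem 3.9].

**Theorem 3.12.** *Let $\bar x$ be critical of order $q$.*

*(a) If $\bar x$ is AM-regular of order $q$, then there are $i+j=q$ and $\lambda\in\mathbb R^m$ with*

$$0\in\operatorname{co}_i\partial f(\bar x)+D_j^*\Phi(\bar x,0)(\lambda).$$

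*(b) Let $\bar x$ be AM-regular, let $\partial f(\bar x)$ be convex, and let $\operatorname{gph}\Phi$ be subsmooth at all its points near $(\bar x,0)$. Then $\bar x$ is M-stationary, i.e., $0\in\partial f(\bar x)+D^*\Phi(\bar x,0)(\lambda)$ for some $\lambda\in\mathbb R^m$.*

*Proof.* Theorem 3.6 gives $\xi_k\in\operatorname{co}_i\partial f(x_k)$ with $\varepsilon_k-\xi_k\in\mathcal M_j(x_k,y_k)$. Along a subsequence, $\xi_k\to\xi\in\operatorname{co}_i\partial f(\bar x)$. Regularity yields $-\xi\in\mathcal M_j(\bar x,0)$, which proves (a). In case (b), Lemma 2.1 shows that $D_j^*\Phi=D^*\Phi$ near $(\bar x,0)$, so (a) applies. ∎

For smooth nonlinear programs, AM-regularity is the cone-continuity property of [2], see [17, Section 5.1]. This property therefore makes every critical point a Karush–Kuhn–Tucker point.

## 4 A converse result

Let $f$ be smooth, and describe $M$ by a smooth equation $G=0$, possibly with slack variables. For $\Phi=\{G\}$, the conclusion of Theorem 3.6 takes the form (4.1) below. We show that this conclusion characterizes the critical points.

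**Theorem 4.1.** *Let $f$ be continuously differentiable and $\bar x\in M$. The following statements are equivalent.*

*(a) The point $\bar x$ is critical of order $n$.*

*(b) The point $\bar x$ is critical of some order.*

*(c) For each $\ell\in\mathbb N$, each continuously differentiable $G\colon\mathbb R^{n+\ell}\to\mathbb R$ with $G^{-1}(0)=M\times\{0\}$, and each positive sequence $\kappa_k\to\infty$, there are $z_k=(x_k,u_k)\to(\bar x,0)$ with*

$$(\nabla f(x_k),0)+\kappa_kG(z_k)\nabla G(z_k)\to0,\qquad\kappa_kG(z_k)^2\to0.\tag{4.1}$$

*Proof.* Clearly, (a) implies (b). Assume (b). Then $(\bar x,0)$ is critical for $f$ on $M\times\{0\}$, since dropping the slack variables turns a deformation of $(\gamma,0)$ into one of $\gamma$. Theorem 3.6 and Lemma 2.1 for $\Phi:=\{G\}$ give

$$(\nabla f(x_k),0)+\lambda_k\nabla G(z_k)\to0,\qquad\lambda_k-\kappa_kG(z_k)\to0,\qquad\kappa_kG(z_k)^2\to0.$$

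This yields (c).

Now assume that (a) fails. We construct $G$ and $\{\kappa_k\}$ which violate (c). Let $\bar x=0$, write $\mathbb B_\rho:=\mathbb B_\rho(0)$, and put $g:=\nabla f(0)$. Some set $M\cap\mathbb B_R$ is $n$-deformable with constants $\sigma,r$. Shrinking $R$ and $r$, we may assume that $\|\nabla f-g\|\le\sigma/4$ on $\mathbb B_R$ and that $r\le R/4$. Fix $\rho\in(0,R/8]$ with $4\rho\|g\|<\sigma r$, and put

$$Z:=M\cap\mathbb B_\rho,\qquad D:=\{d\in\mathbb B\mid g^\top d\le-\sigma/2\}.$$

*Step 1: smooth descent paths.* We claim that each $\epsilon\in(0,R/8]$ admits a smooth map $v\colon\mathbb R^n\times\mathbb R\to D$ such that

$$\Lambda(w,t):=w+\int_0^tv(w,t')\,\mathrm dt'$$

satisfies $\operatorname{dist}(\Lambda(w,t),M)\le3\epsilon$ on $Z\times[0,r]$.

Choose $N\in\mathbb N$ with $\tau:=r/N\le\epsilon$, and put $\eta_N:=\min\{\epsilon,\sigma\tau/4\}$. For $i=N,\dots,1$, let $\eta_{i-1}\le\eta_i$ be a number $\delta$ associated with $\eta_i$ by Definition 3.1. Take a finite union $P$ of grid cubes with $Z\subset P\subset Z+\eta_0\mathbb B$, and let $\gamma_0$ be the identity on $P$. Define $\gamma_i$ by deforming $\gamma_{i-1}$ with tolerance $\eta_i$ for time $\tau$.

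Inductively, $\gamma_i$ maps into $(M+\eta_i\mathbb B)\cap\mathbb B_{R/4+i\tau}$. This set is contained in $(M\cap\mathbb B_R)+\eta_i\mathbb B$, so the next step is possible. We have

$$\|\gamma_i-\gamma_{i-1}\|\le\tau,\qquad f\circ\gamma_i-f\circ\gamma_{i-1}\le-\tfrac34\sigma\tau.$$

By the mean value theorem, $v_i:=(\gamma_i-\gamma_{i-1})/\tau$ maps $P$ into $D$. Extend $v_i$ to a continuous map $\mathbb R^n\to D$. Use $v_i$ as the velocity for $t\in[(i-1)\tau,i\tau)$, with $v_1$ for $t<0$ and $v_N$ for $t\ge r$. The resulting paths from $Z$ stay within distance $2\epsilon$ of $M$ for $t\in[0,r]$.

Mollifying the velocity keeps its values in the convex set $D$ and changes these paths by a uniformly small amount. This proves the claim.

*Step 2: one scale.* We use variables $z=(x,u,\omega)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ and put

$$O:=\{z\mid\|x\|\le\rho/2\},\qquad Z_0:=(M\cap\mathbb B_{\rho/2})\times\{0\}.$$

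We claim that each open set $U\supset Z_0$ admits a continuously differentiable function $G^U\ge0$ with two properties.

- (i) $G^U$ vanishes on a neighborhood of $Z_0$.
- (ii) If $z\in O$ and $G^U(z)\le1$, then $z\in U$, and there is $V$ with $\|V\|\le2$, $V^\top\nabla G^U(z)\le0$, and $V^\top(\nabla f(x),0)\le-\sigma/4$.

Let $h_M\ge0$ be a smooth function with zero set $M$. For $\epsilon\le\min\{1,R/8\}$, take $v$ and $\Lambda$ from Step 1. Write $w:=x+u/\epsilon$ and $t:=\omega/\epsilon$, and define

$$h(z):=\|x-\Lambda(w,t)\|^2+h_M(w)+\operatorname{dist}(w,\mathbb B_\rho)^2+\operatorname{dist}(t,[0,r])^2.$$

This function is continuously differentiable, has compact sublevel sets, and vanishes on $Z_0$.

Let $z\in O$ be a zero of $h$. Then $w\in Z$, $t\in[0,r]$, and $x=\Lambda(w,t)$. Hence $\operatorname{dist}(x,M)\le3\epsilon$, $\|u\|\le\epsilon r$, and $|\omega|\le\epsilon r$. For small $\epsilon$, all such zeros lie in $U$, and we fix such an $\epsilon$. They also satisfy $t<r$, because

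$$\tfrac12\sigma t\le g^\top(w-x)\le2\rho\|g\|<\tfrac12\sigma r.$$

By compactness, there is $\beta>0$ such that $z\in O$ and $h(z)\le2\beta$ imply $z\in U$ and $t<r$. Set

$$G^U:=\big(\max\{h/\beta-1,0\}\big)^2.$$

Then (i) holds. For (ii), take $V:=(v(w,t),-\epsilon v(w,t),\epsilon)$. In direction $V$, the derivatives of $w$ and of $x-\Lambda(w,t)$ vanish, and the derivative of $t$ equals $1$. Since $t<r$, we obtain $V^\top\nabla h(z)\le0$. Finally, $\nabla f(x)^\top v(w,t)\le-\sigma/2+\sigma/4$.

*Step 3: all scales.* Using (i), choose recursively decreasing open sets $U_k$ with $Z_0\subset U_k\subset Z_0+k^{-1}\mathbb B$ and functions $G_k:=G^{U_k}$ such that $G_1,\dots,G_{k-1}$ vanish on $U_k$. Let $c_k>0$ decrease to $0$ so fast that $\tilde G:=\sum_kc_kG_k$ converges in $C^1$ on bounded sets and

$$\sum_{i>k}c_i\|\nabla G_i\|\le\frac{\sigma c_k}{16}\quad\text{on }U_1\text{ for all }k.$$

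By (i) and (ii), the zero set of $\tilde G$ in $O$ is $Z_0$. Take a smooth $\chi\colon\mathbb R^n\to[0,1]$ which equals $1$ on $\mathbb B_{\rho/4}$ and $0$ outside $\mathbb B_{\rho/2}$. Put

$$G(z):=\chi(x)\tilde G(z)+(1-\chi(x))\big(h_M(x)+\|u\|^2+\omega^2\big),\qquad\kappa_k:=c_k^{-2}.$$

Then $G^{-1}(0)=M\times\{0\}$.

Let $\|x\|<\rho/4$ and $\kappa_kG(z)^2\le1$. Then $c_kG_k(z)\le G(z)\le c_k$, so (ii) applies to $G_k$. In particular, $z\in U_k$, and the gradients of $G_1,\dots,G_{k-1}$ vanish at $z$. Since $0\le\kappa_kG(z)\le1/c_k$, the vector $V$ from (ii) satisfies

$$V^\top\big((\nabla f(x),0)+\kappa_kG(z)\nabla G(z)\big)\le-\frac\sigma4+\frac1{c_k}\cdot2\cdot\frac{\sigma c_k}{16}=-\frac\sigma8.$$

As $\|V\|\le2$, this excludes (4.1). ∎

## 5 Applications

### 5.1 Geometric and complementarity constraints

Let $\Phi(x):=\prod_{l=1}^p(G_l(x)-K_l)$ with continuously differentiable mappings $G_l$ and closed sets $K_l$. In this setting, the order is shared among the objective function and the individual constraints.

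**Theorem 5.1.** *Let $\bar x$ be critical of order $q$. Then there are orders with $q_0+\dots+q_p=q$ and sequences $x_k\to\bar x$, $y_k\to0$, $\varepsilon_k\to0$, and $\{\lambda_k\}$ such that*

$$\varepsilon_k\in\operatorname{co}_{q_0}\partial f(x_k)+\sum_{l=1}^pG_l'(x_k)^\top\lambda_{k,l},\qquad\lambda_{k,l}\in\mathcal N_{K_l}^{q_l}\big(G_l(x_k)-y_{k,l}\big).$$

*Proof.* Use (3.4) with $H_l(x,y):=G_l(x)-y_l$ and $S_l:=K_l$. Then $H'$ is surjective, and Proposition 3.7 yields (3.7). Take the $x$-component of $e_k$, and pass to a subsequence with constant orders. ∎

**Example 5.2.** Let $f$ be continuously differentiable. Suppose that each $K_l$ is either convex or equal to the complementarity set $K:=\{v\in\mathbb R^2\mid\min\{v_1,v_2\}=0\}$. The projections computed in Example 3.9 give

$$\mathcal N_K^0(0)=\mathbb R^2_-\cup\{\lambda\mid\lambda_1\lambda_2=0\},\qquad\mathcal N_K^j(0)=\{\lambda\mid\lambda_1\lambda_2\ge0\}\quad(j\ge1).$$

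At all other points of $K$, these cones are coordinate axes. Thus a critical point of order $q$ is asymptotically C-stationary, and at most $q$ pairs of multipliers violate the sign condition of M-stationarity. If the multipliers are bounded, both statements pass to the limit. This bound matches the biactive part of the index in [11], where linear independence and nondegeneracy are assumed.

### 5.2 Topology of sublevel sets

Proposition 3.7 also yields existence results, again without a qualification condition.

**Theorem 5.3.** *Let $a<b$, let $M^b$ be compact, and assume that $\check H^q(M^b,M^a)\ne0$. Then (P) has an AM-stationary point $\bar x$ of order $q$ with $a\le f(\bar x)\le b$.*

*Proof.* Suppose that $Z:=M\cap f^{-1}([a,b])$ is $q$-deformable with constants $\sigma,r$. Let $L>0$ be a Lipschitz constant of $f$ on $M^b$. Put

$$\epsilon:=\min\Big\{\frac1L,\ \frac r{b-a},\ \frac1{2\sigma}\Big\},\qquad\vartheta(x):=\epsilon(f(x)-a),$$

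$$Z_k:=\{x\in Z\mid f(x)-a\le(1-\sigma\epsilon)^k(b-a)\}\qquad(k\ge0).$$

If $x\in Z$, $t\in[0,\vartheta(x)]$, and $x'\in E(x,t)$, then $a\le f(x)-Lt\le f(x')\le f(x)-\sigma t$. So Lemma 3.2 applies with $X:=Z_k$ and $Y:=Y':=Z_{k+1}$. The restriction map is the identity, and hence $\check H^q(Z_k,Z_{k+1})=0$.

The exact sequences of triples give $\check H^q(Z,Z_k)=0$ for all $k$. By continuity and invariance under relative homeomorphisms,

$$\check H^q(M^b,M^a)\cong\check H^q(Z,Z\cap M^a)=0,$$

a contradiction. Thus $Z$ is not $q$-deformable. Apply Proposition 3.7 with $p=1$, $H=\operatorname{id}$, $\alpha=1/k$, and $\kappa\ge k$. Along a subsequence, the orders are constant and the points $x_k$ converge to some $\bar x\in Z$. ∎

**Corollary 5.4.** *Let $M^b$ be compact, and let $x^1\ne x^2$ belong to the same connected component of $M^b$. Assume that $x^2$ is a strict local minimizer of (P) and that $f(x^1)\le f(x^2)$. Then (P) has an AM-stationary point $\bar x$ of order $1$ with $f(x^2)<f(\bar x)\le b$.*

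*Proof.* Put $c:=f(x^2)$. The point $x^2$ is isolated in $M^c$, so $c<b$. The compact sets $\{x^2\}$ and $M^c\setminus\{x^2\}$ have disjoint open neighborhoods, and these cover $M^a$ for some $a\in(c,b)$. Hence some locally constant function on $M^a$ separates $x^1$ from $x^2$. It has no locally constant extension to $M^b$. Thus $\check H^0(M^b)\to\check H^0(M^a)$ is not surjective, and $\check H^1(M^b,M^a)\ne0$. Now apply Theorem 5.3. ∎

In the absence of constraints, the point $\bar x$ from Corollary 5.4 satisfies $0\in\operatorname{co}_1\partial f(\bar x)$. So two limiting subgradients suffice in the mountain pass theorem, whatever the dimension.

## 6 Conclusions

Mehlitz's theorem is the case $q=0$ of a multiplier rule which holds at critical points of every order, under the same standing assumptions. The order bounds the amount of convexification, and the bound is sharp. For regular data, no convexification is needed, and AM-regularity yields multipliers at all critical points.

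The converse in Theorem 4.1 uses slack variables and prescribed penalty parameters, and it treats all orders together. We do not know whether plain AM-stationarity in every smooth description already implies criticality, or whether each order has a characterization of its own.
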